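# The ρ-Path of Generalized Hierarchical Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Hierarchical Kernel Learning (gHKL) uses an $\ell_1/\ell_\rho$ regularizer whose exponent $\rho\in(1,2]$ is lowered to obtain smaller rule ensembles. This paper determines how far that effect can be guaranteed in the worst case, for Boolean data, the hinge loss and node weights $a^{|v|}$ with fixed $a>1$. First, at any finitely many exponents the ensemble sizes can be arbitrary positive integers, subject to one law: an ensemble with a single rule persists when $\rho$ is lowered. Second, for ensembles of at most $N$ rules of length at most a fixed $k\ge2$, the largest possible number of times that a fixed fraction of the weight moves is $\Theta(\sqrt{N/\log N})$. Third, the exact set of selected rules can run through the truth table of any Boolean circuit on a data set of polynomial size. By the same construction, with $p$ propositions and no thresholding, the smallest ensemble size over all $\rho$ is NP-hard to approximate within $p^{1-\delta}$, for every fixed $\delta\in(0,1)$.

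**Keywords:** hierarchical kernel learning, mixed-norm regularization, rule ensemble learning, regularization paths, lower bounds

## 1. Introduction

Hierarchical Kernel Learning (HKL) selects kernels from a directed acyclic graph through an $\ell_1/\ell_2$ block norm (Bach, 2008). Jawanpuria, Nath and Ramakrishnan (2015) replaced the inner norm by an $\ell_\rho$-norm and applied the resulting formulation, gHKL, to Rule Ensemble Learning (REL). A main purpose of the new exponent is compactness. On all their benchmarks, $\rho=1.1$ gives fewer rules on average than $\rho=2$. The trend is not perfectly regular: on TIC-TAC-TOE, the averages at $\rho=2$, $1.5$ and $1.1$ are $161.7$, $186.6$ and $157.6$.

This paper asks whether the empirical trend can be strengthened to a guarantee, and how much of the solution path a few trial values of $\rho$ can reveal. We work in the same REL formulation and obtain three answers.

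The first is a complete description of the possible ensemble sizes at finitely many exponents. A single rule, once selected alone, stays selected alone at all smaller exponents. There is no other constraint on positive sizes (Theorem 2). For example, HKL may select two rules while $\rho=1.5$ selects a million and $\rho=1.1$ selects three. The rules in each ensemble have equal weights, so thresholding does not restore the trend. Arbitrary size ratios also occur, up to one common rule, with zero training loss and rules of length at most two (Theorem 4).

The second answer is a tight count of the large changes along the path. Among ensembles of at most $N$ rules of length at most a fixed $k\ge 2$, a fixed fraction of the weight can move

$$\Theta\left(\sqrt{N^{\rho_0-1}/\log N}\right)$$

times as $\rho$ descends from $\rho_0$ towards $1$. The upper and lower bounds agree up to a constant factor (Theorem 5).

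The third answer concerns exact supports, where small weights count. Here the single scalar $\rho$ can drive an arbitrary circuit through all its inputs (Theorem 6). The path can therefore visit exponentially many rule sets, and the size of the smallest one is NP-hard to approximate (Corollary 7).

These results share an explanation. The exponent affects only those blocks of the regularizer that contain several selected rules. It therefore sets the discount that rules receive for *sharing sub-conjunctions*. In a hierarchy, the amount of sharing can be varied almost independently of the number of rules.

Section 2 gives the setup and reviews earlier work. Sections 3 and 4 treat ensemble sizes, Section 5 counts large changes, and Section 6 treats exact supports. Section 7 summarizes. The longer proofs are in Appendix A.

## 2. Related Works

We first recall the gHKL formulation for REL and then discuss what is known about solution paths.

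### 2.1 Rule Ensemble Learning with gHKL

A data set consists of examples $(\mathbf x_i,y_i)\in\{0,1\}^p\times\{-1,1\}$, $i=1,\dots,m$, with repetitions allowed. Let $\mathcal V$ be the lattice of subsets of the $p$ propositions. A node $w\in\mathcal V$ represents the conjunction $\phi_w(\mathbf x)=\prod_{j\in w}x_j$, of length $|w|$. Write $D(v)=\{w:w\supseteq v\}$. Throughout, $a>1$ is fixed and

$$\Omega_\rho(f)=\sum_{v\in\mathcal V}a^{|v|}\,\|f_{D(v)}\|_\rho .$$

With $F(\mathbf x)=\sum_w f_w\phi_w(\mathbf x)-b$ and $C>0$, the formulation of Jawanpuria et al. (2015) is

$$f^\rho=\arg\min_f\ \tfrac12\Omega_\rho(f)^2+\mathcal L(f),\qquad \mathcal L(f)=\min_b\ C\sum_{i=1}^m\bigl(1-y_iF(\mathbf x_i)\bigr)_+ . \tag{1}$$

The root $v=\emptyset$ contributes $\|f\|_\rho$, so $\Omega_\rho^2$ is strictly convex and $f^\rho$ is unique. The objective is jointly continuous in $(\rho,f)$ and its minimizers are uniformly bounded. Hence the *$\rho$-path* $\rho\mapsto f^\rho$ is continuous on $(1,2]$.

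The *rules* of $f$ are the nodes $w$ with $f_w\ne0$, and $n(\rho)$ denotes the number of rules of $f^\rho$. We write $t=1-1/\rho\in(0,\frac12]$, and $t_j$ for the value corresponding to $\rho_j$. Hölder's inequality gives

$$\|h\|_\rho\ge n^{-t}\|h\|_1\qquad(h\in\mathbb R^n), \tag{2}$$

with equality when all entries are equal.

### 2.2 Dependence on the Exponent

The exponent is a familiar means of adjusting sparsity in Multiple Kernel Learning (MKL) without a hierarchy (Kloft et al., 2011). The closest earlier work is that of Jawanpuria, Varma and Nath (2014). For certain MKL formulations, they conjecture that the number of selected features decreases as the exponent decreases to one. They prove this, with selection defined through a threshold, for a family of formulations based on kernel target alignment. Their theorem does not cover (1), and our results do not conflict with it.

Song, Cai and Zhao (2026) study solvers and active set rules for a related hierarchical $\ell_1/\ell_\rho$ objective. We know of no earlier characterization of the sizes along the $\rho$-path of gHKL, or of earlier bounds on its complexity.

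### 2.3 Complexity of Regularization Paths

Paths in the regularization constant can have exponentially many pieces, both for the support vector machine (Gärtner, Jaggi and Maria, 2012) and for the lasso (Mairal and Yu, 2012). Approximating such paths in objective value takes far fewer points, with a square-root dependence on the accuracy (Mairal and Yu, 2012; Giesen et al., 2012). Our upper bound adapts the underlying idea of charging changes to the variation of a slope. Here the parameter enters nonlinearly, and distance is measured between the ensembles themselves.

Section 6 uses two classical devices. One is the simulation of circuits by linear programs (Dobkin, Lipton and Reiss, 1979), including positive ones (Trevisan and Xhafa, 1998). The other is bit extraction (Bartlett, Maiorov and Meir, 1998). Disser and Skutella (2015) showed that the trajectory of a pivoting method can encode NP-hard problems. The new ingredient here is a realization of such programs inside (1), with Boolean data, every conjunction available, and $\rho$ as the only moving parameter.

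## 3. Ensemble Sizes along the Path

We begin with the one monotonicity property that always holds.

**Lemma 1** *If $n(\rho)\le1$, then $f^{\rho'}=f^\rho$ for every $\rho'\in(1,\rho]$.*

**Proof** We have $\Omega_{\rho'}\ge\Omega_\rho$, with equality on vectors having at most one nonzero entry. Lowering the exponent thus preserves the objective at $f^\rho$ and decreases it nowhere. ∎

The next theorem shows that this is the only restriction on the sizes.

**Theorem 2** *Let $2\ge\rho_1>\dots>\rho_J>1$, let $n_1,\dots,n_J$ be positive integers, and let $C_1>0$. The following are equivalent.*

1. *For some data set and some $C$, $n(\rho_j)=n_j$ for all $j$.*
2. *For all $j<J$, $n_j=1$ implies $n_{j+1}=1$.*
3. *There is a data set on which, for every $C\in(0,C_1]$ and every $j$, the ensemble $f^{\rho_j}$ has exactly $n_j$ rules, all of equal weight.*

*If all $n_j\ge2$, the $J$ rule sets in statement 3 can be taken pairwise disjoint.*

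Appendix A.1 contains the proof. The competing ensembles are families of conjunctions with a common core. The length of the private part of each conjunction controls the sensitivity of the family to $\rho$, whatever its size.

Because $C_1$ is arbitrary, tuning $C$ separately for each exponent over a fixed finite grid does not alter the conclusion. The construction does use long rules, possibly exponentially many examples, and predictors with positive loss. The next section gives examples with short rules and zero loss.

## 4. Covering Programs inside gHKL

A *star with $s$ leaves* consists of a centre proposition and $s$ leaf propositions. Its rules are the $s$ centre–leaf pairs. If a unit of weight is divided equally among these rules, its cost in $\Omega_\rho$, apart from the root term, is

$$\kappa_s(\rho)=a^2+a+a\,s^{-t}.$$

Thus $\kappa_1=a^2+2a$ is constant, whereas $\kappa_2(\rho)<\kappa_1$ increases as $\rho$ decreases. We represent each variable of a covering program by many disjoint stars of one kind.

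**Lemma 3** *Fix $C_0>0$. Let $K$ be a nonnegative integer matrix with largest entry $\bar K$, and let $u^0\ge0$ satisfy $Ku^0\ge\mathbf 1$. Give each column $i$ a type $s_i\in\{1,2\}$ and a positive integer multiplicity $n_i$. Let $Q\ge8(1+a)^2\bar K^2\|u^0\|_1$ be prime, and define*

$$\Psi_\rho(u)=\sum_i\kappa_{s_i}(\rho)\,u_i+\Bigl(Q^{-\rho}+\sum_i(2Qn_i)^{1-\rho}u_i^\rho\Bigr)^{1/\rho}.$$

*In time polynomial in $Q$, $\sum_i n_i$ and the number of rows of $K$, one can construct a data set with $p\le1+4Q\sum_i n_i$, a conjunction of length one called the anchor, and disjoint sets $R_i$ of $2Qn_i$ conjunctions of length two, such that the following holds.*

*For every $\rho\in(1,2]$ and $C\ge C_0$, the solution $f^\rho$ has zero loss. It equals $2$ on the anchor, $u_i/n_i$ on each member of $R_i$, and zero elsewhere, where $u$ is the unique solution of*

$$\min\{\Psi_\rho(u):u\ge0,\ Ku\ge\mathbf 1\}. \tag{3}$$

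The proof, in Appendix A.2, shows that none of the exponentially many other conjunctions is worth using. The function $\Psi_\rho$ is convex and continuously differentiable on the nonnegative orthant. Differentiating, and bounding the bracket below by its first term or by its $i$th summand, gives

$$\kappa_{s_i}\le\partial_i\Psi_\rho(u)\le\kappa_{s_i}+\min\{u_i^{\rho-1},Q^{-t}\}\le(1+a)^2. \tag{4}$$

So (3) is close to a linear program in which $\rho$ sets the price of the type 2 columns. Our first application prescribes the sizes up to a common factor and the anchor.

**Theorem 4** *Fix $C_0>0$. Let $2\ge\rho_1>\dots>\rho_J>1$ with $J\ge2$, and let $n_1,\dots,n_J$ be positive integers. Put*

$$\lambda_j=\frac{\kappa_2(\rho_j)}{\kappa_1},\qquad \gamma=\frac{\min_{j<J}(\lambda_{j+1}-\lambda_j)}{2J}.$$

*Let $L$ be a positive integer with $L^{\rho_J-1}\ge11/\gamma$, and let $Q\ge32(1+a)^2L$ be prime. There is a data set, of size polynomial in $Q$ and $\sum_j n_j$, on which the following hold for all $C\ge C_0$.*

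1. *The ensemble $f^{\rho_j}$ has zero loss. It consists of the anchor, with weight $2$, and exactly $4Qn_j$ rules of length two, with weights in $[1/(Ln_j),\,2/(Ln_j)]$.*
2. *Ensembles with different $j$ share only the anchor.*
3. *Any threshold on the weights that deletes a rule of $f^{\rho_j}$ causes a training error.*

Appendix A.3 proves this using a program that covers an interval by a prefix and a suffix.

## 5. The Number of Large Changes

We measure the change between two nonzero ensembles by

$$\Delta(f,f')=\frac12\left\|\frac{f}{\|f\|_1}-\frac{f'}{\|f'\|_1}\right\|_1\in[0,1],$$

the fraction of the total weight that has moved.

Fix $\rho_0\in(1,2]$, an integer $k\ge2$ and $\epsilon\in(0,1)$. Let $J(N)$ be the supremum of the lengths $J$ of sequences $\rho_0\ge\rho_1>\dots>\rho_J>1$, over all data sets and all $C$, such that:

- each $f^{\rho_j}$ has between $1$ and $N$ rules, all of length at most $k$;
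- $\Delta(f^{\rho_j},f^{\rho_{j+1}})\ge\epsilon$ for every $j<J$.

The numbers of examples and propositions are unrestricted.

**Theorem 5** *As $N\to\infty$,*

$$J(N)=\Theta\left(\sqrt{\frac{N^{\rho_0-1}}{\log N}}\right),$$

*with constants depending only on $a,k,\epsilon,\rho_0$. The upper bound holds with any nonnegative, finite, convex function in place of $\mathcal L$. For any fixed $C_0>0$, the lower bound is attained for all $C\ge C_0$ on data sets of size polynomial in $N$, by ensembles whose pairwise distances are all at least $\epsilon$.*

The two bounds are proved in Appendices A.4 and A.5. Some restriction on rule length is necessary, since Theorem 2 gives arbitrarily many disjoint ensembles of two rules each.

Theorem 5 also determines how many ensembles are needed to represent the nonzero solutions on a path that obey the size and length limits. A maximal $\epsilon$-separated set of these solutions has at most $J(N)$ members and approximates all of them within $\epsilon$. Conversely, on the data sets of the lower bound, approximation within less than $\epsilon/2$ requires a list of the same order. For the full range $\rho_0=2$, this order is $\sqrt{N/\log N}$.

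## 6. Exact Rule Sets and the Choice of ρ

Theorem 5 does not limit changes that move little weight. Such changes can carry out an arbitrary computation. Below, an integer $z\in\{0,\dots,2^n-1\}$ is identified with its $n$ binary digits.

**Theorem 6** *Fix $1<\rho_-<\rho_+\le2$ and $C_0>0$. Given a Boolean circuit $\Gamma:\{0,1\}^n\to\{0,1\}^r$, one can construct in polynomial time a data set and conjunctions $w_1,\dots,w_r$ with the following property. There are disjoint nonempty open intervals $I_0,\dots,I_{2^n-1}\subset(\rho_-,\rho_+)$, in decreasing order, such that for all $C\ge C_0$ and $\rho\in I_z$,*

$$f^\rho_{w_l}\ne0\iff\Gamma_l(z)=1\qquad(l=1,\dots,r).$$

*For all $C\ge C_0$ and $\rho\in(1,2]$, the solution has zero loss and only rules of length at most two.*

For the identity circuit, a data set of size polynomial in $n$ produces at least $2^n$ different rule sets within any fixed interval of exponents. The same construction gives the following.

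**Corollary 7** *Fix $C>0$ and $\delta\in(0,1)$. It is NP-hard to approximate $\min_{\rho\in(1,2]}n(\rho)$ within a factor $p^{1-\delta}$. This holds even on data sets where every $f^\rho$ has zero loss and only rules of length at most two.*

The proofs are in Appendices A.6 and A.7. On these instances, (1) reduces for each $\rho$ to the explicit convex program (3), which has polynomial size. Both results concern exact supports, and the weights of the output rules may be exponentially small. By Theorem 5, on these instances only polynomially many successive changes can move a fixed fraction of the weight.

## 7. Summary

Lowering $\rho$ in gHKL carries no worst-case guarantee on the number of rules beyond Lemma 1. For rules of bounded length there is a guarantee of stability, and its order $\sqrt{N/\log N}$ is optimal. Exact supports can follow the truth table of an arbitrary circuit. These conclusions are compatible with the benchmark results of Jawanpuria et al. (2015). They show that a proof of the compactness observed there must use assumptions on the data.

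## Appendix A.

### A.1 Proof of Theorem 2

Statement 3 implies statement 1, and statement 1 implies statement 2 by Lemma 1. Assume statement 2. By Lemma 1, we may cut the sequence after its first entry equal to $1$. Hence assume $n_j\ge2$ for $j<J$.

**Parameters.** Put $A=1+a$. For positive integers $r_j$, define

$$h_j(t)=A^{r_j}-1+n_j^{-t}.$$

On $[0,\frac12]$, the function $-(\ln h_j)'=n_j^{-t}\ln n_j/h_j$ has a positive minimum if $n_j\ge2$. It tends to zero uniformly as $r_j\to\infty$. We can therefore choose $r_1,r_2,\dots$ successively so that every ratio $h_{j+1}/h_j$ is strictly increasing in $t$.

Choose positive integers $g_j$ such that $g_{j+1}/g_j$ lies strictly between the values of $h_{j+1}/h_j$ at $t_{j+1}$ and at $t_j$. Then $h_j/g_j<h_{j+1}/g_{j+1}$ for $t\ge t_j$, and the reverse holds for $t\le t_{j+1}$. Consequently $j$ is the unique minimizer of $i\mapsto h_i(t_j)/g_i$. For a sufficiently large integer $c$,

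$$\omega_j:=\frac{A^ch_j(t_j)}{g_j}\le\frac{A^ch_i(t_j)-1}{g_i}\quad(i\ne j),\qquad \omega_j^2\ge C_1. \tag{5}$$

**Data.** Let $\mathcal F_j$ consist of $n_j$ conjunctions that share a core of $c$ propositions and have $r_j$ private propositions each. Different families use disjoint propositions. For each $w\in\mathcal F_j$ and each $u\subseteq w$, include $g_j$ copies of the example whose true propositions are $u$, with label $(-1)^{|w|-|u|}$.

The alternating sum over $v\subseteq u\subseteq w$ vanishes unless $v=w$. Hence $\sum_i y_i\phi_v(\mathbf x_i)$ equals $g_j$ for $v\in\mathcal F_j$, and equals zero for $v$ outside the families. In particular $\sum_i y_i=0$.

**Optimality.** Fix $\rho=\rho_j$. For $w\in\mathcal F_i$, the subsets of $w$ that meet its private part have total node weight $A^c(A^{r_i}-1)$. The nonempty subsets of the core have total node weight $A^c-1$. Apply (2) to $f_{\mathcal F_i}$ at these core nodes, and to $f_{\mathcal F_j}$ at the root. With (5), this gives

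$$\Omega_\rho(f)\ge n_j^{-t_j}\|f_{\mathcal F_j}\|_1+\sum_i\bigl(A^ch_i(t_j)-n_i^{-t_j}\bigr)\|f_{\mathcal F_i}\|_1\ge\omega_jZ,$$

where $Z=\sum_i g_i\|f_{\mathcal F_i}\|_1$. Equality holds if $f$ is constant on $\mathcal F_j$ and zero elsewhere.

Since $(1-yF)_+\ge1-yF$, the objective is at least $\frac12\omega_j^2Z^2+Cm-CZ$. This expression is minimized at $Z=C/\omega_j^2\le1$. For that value of $Z$, give each member of $\mathcal F_j$ the weight $Z/(g_jn_j)$, and set all other weights and $b$ to zero. Then $|F|\le1$, so every inequality is tight. By uniqueness, this vector is $f^{\rho_j}$. ∎

### A.2 Proof of Lemma 3

Feasibility of $u^0$ gives $\bar K\|u^0\|_1\ge1$, so $Q\ge8(1+a)^2\bar K$.

**Propositions.** Column $i$ receives $2n_i/s_i$ blocks, each consisting of $Q$ stars with $s_i$ leaves. All stars are disjoint. Let $R_i$ be the set of their $2Qn_i$ rules. One further proposition $o$ is the anchor.

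Let $d\ge1$ be minimal such that $Q^d$ is at least the total number of blocks. Label the blocks by distinct vectors $\beta\in\mathbb F_Q^d$, and the stars within a block by $\alpha\in\mathbb F_Q$.

**Examples.** Include the all-false example with label $-1$, and the example in which only $o$ is true with label $+1$. In all remaining examples, $o$ is false.

For each row $c$, each label $y$ and each $\xi=(\xi_1,\xi_2,\xi_3)\in(\mathbb F_Q\setminus\{0\})\times\mathbb F_Q^d\times\mathbb F_Q$, form one example as follows. Give the star $(\alpha,\beta)$ the value

$$\xi_1\alpha+\langle\xi_2,\beta\rangle+\xi_3\in\mathbb F_Q=\{0,\dots,Q-1\}.$$

For a star of column $i$, let $S_l=[(l-1)K_{ci},\,lK_{ci})$ for $l=1,\dots,4$. Its centre is true exactly when its value lies in $S_1\cup\dots\cup S_{s_i}$. Its $l$th leaf is true exactly when the value lies in $S_l$ if $y=+1$, and in $S_{l+2}$ if $y=-1$.

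**Feasible $u$ give zero loss.** Since $\xi_1\ne0$, each value occurs once in each block. A positive example of row $c$ therefore satisfies exactly $2n_iK_{ci}$ rules of $R_i$. A negative example satisfies none.

Given a feasible $u$, form $f$ as in the lemma and take $b=1$. Then $F=-1$ on all negative examples, $F=1$ on the anchor example, and $F=2(Ku)_c-1\ge1$ on the positive examples of row $c$. Direct evaluation gives

$$\Omega_\rho(f)=2a+2Q\,\Psi_\rho(u). \tag{6}$$

**No other ensemble with zero loss is cheaper.** Let $(f,b)$ have zero loss. The first two examples force $f_{\{o\}}\ge2$. Put $u_i=\|f_{R_i}\|_1/(2Q)$, and let $X$ be the sum of $|f_w|$ over the conjunctions that meet at least two stars.

In $\Omega_\rho(f)$, keep only the root, the anchor, the centres, the leaves, the members of the $R_i$, and the conjunctions counted in $X$. Applying (2) at the root and at the centres yields

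$$\Omega_\rho(f)\ge2a+2Q\,\Psi_\rho(u)+X. \tag{7}$$

Fix a row $c$. Let $g_w$ be the mean of $\phi_w$ over its positive examples minus the mean over its negative examples. Averaging the margin constraints gives $\sum_wg_wf_w\ge2$.

For uniform $\xi$, the value of each star is uniform. Thus $g_w=K_{ci}/Q$ for $w\in R_i$. Every other conjunction within one star has $g_w=0$: the empty conjunction and single propositions have equal means under both labels, and two leaves are never true together. Conjunctions containing $o$ also have $g_w=0$.

For two distinct stars, the vectors $(\alpha,\beta,1)$ are linearly independent. Any specified pair of values therefore has probability at most $1/(Q(Q-1))\le2/Q^2$. Each proposition is true for at most $2\bar K$ values. Hence $|g_w|\le8\bar K^2/Q^2$ whenever $w$ meets two stars. It follows that

$$(Ku)_c+4\bar K^2X/Q^2\ge1 .$$

So $u'=u+(4\bar K^2X/Q^2)u^0$ is feasible. By (4) and the choice of $Q$, we have $2Q\Psi_\rho(u')\le2Q\Psi_\rho(u)+X$. Together with (6) and (7), this shows that a minimizer of (3) gives an ensemble of least norm among those with zero loss. Call this norm $\omega$.

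**Passing to (1).** By (4) and $\Psi_\rho(0)=1/Q$,

$$\omega\le2a+2+2Q(1+a)^2\|u^0\|_1\le Q^2 .$$

Repeat every example $\lceil Q^4/C_0\rceil$ times. Suppose the largest hinge loss of a pair $(f,b)$ is $\ell$. If $\ell<1$, then $(f,b)/(1-\ell)$ has zero loss. In all cases, therefore, $\Omega_\rho(f)\ge(1-\ell)_+\omega$. For $C\ge C_0$, the objective is at least

$$\tfrac12\omega^2(1-\ell)_+^2+\omega^2\ell\ge\tfrac12\omega^2 .$$

The ensemble of least norm with zero loss thus solves (1). Uniqueness of $f^\rho$ implies uniqueness in (3). The size bounds follow from the construction, since $Q^d\le2Q\sum_in_i$. ∎

### A.3 Proof of Theorem 4

Note that $0<\lambda_1<\dots<\lambda_J<1$. Define numbers in $[1,2]$ by

$$\alpha_1=1,\qquad\alpha_{i+1}=\alpha_i+\frac{\lambda_i+\lambda_{i+1}}{2J},\qquad\beta_i=2-\frac iJ .$$

The increment of $\alpha_i+\lambda_j\beta_i$ from $i$ to $i+1$ is $\frac1J\bigl(\frac{\lambda_i+\lambda_{i+1}}2-\lambda_j\bigr)$. It is at most $-\gamma$ for $i<j$ and at least $\gamma$ for $i\ge j$.

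Since $\alpha$ increases and $\beta$ decreases, for $i'\le i$ the number $\alpha_i+\lambda_j\beta_{i'}$ is at least both $\alpha_i+\lambda_j\beta_i$ and $\alpha_{i'}+\lambda_j\beta_{i'}$. Therefore

$$\alpha_i+\lambda_j\beta_{i'}\ge\alpha_j+\lambda_j\beta_j+\gamma\qquad\text{if } i'\le i\text{ and }(i,i')\ne(j,j). \tag{8}$$

Let $K$ have rows $c=0,\dots,J$ and, for each $i=1,\dots,J$, two columns of multiplicity $n_i$:

- the *prefix* $i$, of type 1, has the entry $\lceil L/\alpha_i\rceil$ in rows $c<i$;
- the *suffix* $i$, of type 2, has the entry $\lceil L/\beta_i\rceil$ in rows $c\ge i$.

All other entries are zero. Call the reciprocal of the nonzero entry of a column its *unit*. Units lie in $[1/L,2/L]$. Moreover, $L$ times a unit is at most the corresponding $\alpha_i$ or $\beta_i$, and falls short of it by at most $4/L$.

Let $u^{(j)}$ consist of one unit of prefix $j$ and one unit of suffix $j$. It is feasible, $\|u^{(j)}\|_1\le4/L$ and $\bar K\le L$. Hence Lemma 3 applies with the given $Q$.

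We claim that $u^{(j)}$ solves (3) at $\rho_j$. By convexity, it suffices that it minimizes the linear function

$$\ell(u)=\frac L{\kappa_1}\bigl\langle\nabla\Psi_{\rho_j}(u^{(j)}),u\bigr\rangle$$

over the feasible set. When variables are measured in units, the constraint matrix has consecutive ones in each column. Such a matrix is totally unimodular, so the feasible polyhedron has integral vertices (Schrijver, 1986, Chapter 19).

An integral feasible point contains a prefix, in order to cover row $0$. If $i$ is its largest prefix, it also contains a suffix $i'\le i$, in order to cover row $i$. Since $\ell$ has positive coefficients, we need only compare such pairs.

By (4) and $\kappa_1\ge3$,

$$\ell(u^{(j)})\le\alpha_j+\lambda_j\beta_j+\tfrac43(2/L)^{\rho_j-1}\le\alpha_j+\lambda_j\beta_j+3L^{1-\rho_J}.$$

By (4) and (8), every other pair has value at least $\alpha_j+\lambda_j\beta_j+\gamma-8/L$. The claim follows because $3L^{1-\rho_J}+8/L\le11L^{1-\rho_J}\le\gamma$.

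Lemma 3 now gives statements 1 and 2. A threshold that deletes any rule deletes all the rules of the prefix or all those of the suffix. The positive examples of row $0$ or of row $J$ then satisfy no remaining rule, and cannot be distinguished from the negative examples. This proves statement 3. ∎

### A.4 Proof of the Lower Bound in Theorem 5

For large $N$, choose a prime $Q\in[N/10,N/5]$. Put $L=\lfloor\theta N\rfloor$, where the constant $\theta>0$ is small enough that $Q\ge32(1+a)^2L$ and $L/(2Q)\le1-\epsilon$. Set

$$n_j=1,\qquad \rho_j=\rho_0-\frac{j-1}{J\ln N}\qquad(j=1,\dots,J).$$

The derivative of $\kappa_2$ is bounded away from zero on $(1,2]$. Hence $\gamma\ge c_1/(J^2\ln N)$ for a constant $c_1>0$. Also $L^{\rho_J-1}\ge L^{\rho_0-1}/e$. Theorem 4 therefore applies with

$$J=\Bigl\lfloor c_2\sqrt{N^{\rho_0-1}/\ln N}\Bigr\rfloor$$

for a small enough constant $c_2>0$.

Each of the $J$ ensembles has $1+4Q\le N$ rules. Its rules of length two have total weight at least $4Q/L$, so the anchor carries at most a fraction $L/(2Q)\le1-\epsilon$ of the weight. Different ensembles share only the anchor, so their distance is at least $\epsilon$. ∎

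### A.5 Proof of the Upper Bound in Theorem 5

Let $N\ge3$, take a sequence as in the definition of $J(N)$, and put $B=(1+a)^k$. If all rules of $f$ have length at most $k$, then

$$\|f\|_1\le\Omega_\rho(f)\le\sum_va^{|v|}\|f_{D(v)}\|_1\le B\|f\|_1. \tag{9}$$

**Step 1: comparing consecutive solutions.** Write $\rho=\rho_j$, $\rho'=\rho_{j+1}$, $f=f^\rho$, $f'=f^{\rho'}$, $\Lambda=\Omega_\rho(f)$ and $\Lambda'=\Omega_{\rho'}(f')$. Let

$$E=\|f'\|_\rho-\langle\nabla\|f\|_\rho,f'\rangle .$$

The directional derivative of the root term at $f$ along $f'-f$ equals $\|f'\|_\rho-\|f\|_\rho-E$. The directional derivatives of the other terms, and of $\mathcal L$, are at most their increments, by convexity. Optimality of $f$ and of $f'$ thus gives

$$0\le\Lambda\bigl(\Omega_\rho(f')-\Lambda-E\bigr)+\mathcal L(f')-\mathcal L(f),$$

$$0\le\Lambda'\bigl(\Omega_{\rho'}(f)-\Lambda'\bigr)+\mathcal L(f)-\mathcal L(f').$$

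Add these, divide by $\Lambda\Lambda'$, and use $\Lambda/\Lambda'+\Lambda'/\Lambda\ge2$ to obtain

$$\frac E{\Lambda'}\le\frac{\Omega_\rho(f')}{\Omega_{\rho'}(f')}+\frac{\Omega_{\rho'}(f)}{\Omega_\rho(f)}-2. \tag{10}$$

**Step 2: a large change makes $E$ large.** Put $x=f/\|f\|_\rho$, $y=f'/\|f'\|_\rho$, $M_w=\max(|x_w|,|y_w|)$ and $S=\max(\|x\|_1,\|y\|_1)\ge1$. Sums below run over the at most $2N$ indices with $M_w>0$.

The second derivative of $|\cdot|^\rho$ is at least $\rho(\rho-1)M_w^{\rho-2}$ almost everywhere on $[-M_w,M_w]$. Apply Taylor's formula to each coordinate, use $\|x\|_\rho=\|y\|_\rho=1$, and then apply the Cauchy–Schwarz inequality:

$$\frac E{\|f'\|_\rho}\ge\frac{\rho-1}2\sum_w(y_w-x_w)^2M_w^{\rho-2}\ge\frac{\rho-1}2\cdot\frac{\|y-x\|_1^2}{\sum_wM_w^{2-\rho}} .$$

Hölder's inequality gives $\sum_wM_w^{2-\rho}\le(2N)^{\rho-1}(2S)^{2-\rho}$. The triangle inequality gives $\Delta(x,y)\le\|y-x\|_1/S$, so $\|y-x\|_1\ge\epsilon S$. Finally, $\|f'\|_\rho\ge\|f'\|_1/S\ge\Lambda'/(BS)$. Since $S^{\rho-1}\ge1$, we conclude that

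$$\frac E{\Lambda'}\ge\frac{\epsilon^2}{4B}(\rho_j-1)N^{1-\rho_j}. \tag{11}$$

**Step 3: derivatives in $t$.** Let $h\ne0$ have at most $N$ nonzero entries, and let $\psi(t)=\|h\|_\rho$ with $\rho=1/(1-t)$. Define the probability vector $\mu_w=|h_w|^\rho/\|h\|_\rho^\rho$, and let $Y=-\ln\mu_w\ge0$ with $w$ drawn from $\mu$. Differentiation gives

$$\psi'=-\psi\,\mathbb EY,\qquad\psi''=\psi\bigl((\mathbb EY)^2+\rho\operatorname{Var}Y\bigr)\le2\psi\,\mathbb EY^2 .$$

Suppose that $0<\tau\le t$ or that $\tau=1/\ln N$. In the first case $\mathbb Ee^{\tau Y}\le\mathbb Ee^{tY}=\|h\|_1/\psi$. In the second case $\mathbb Ee^{\tau Y}=\sum_w\mu_w^{1-\tau}\le N^\tau=e$. In both cases $\psi\,\mathbb Ee^{\tau Y}\le e\|h\|_1$. As $e^{\tau Y}$ dominates both $\tau Y$ and $\tau^2Y^2/2$,

$$0\le-\psi'\le e\|h\|_1/\tau,\qquad\psi''\le4e\|h\|_1/\tau^2 .$$

Define $G_j(t)=\Omega_{1/(1-t)}(f^{\rho_j})/\Omega_{\rho_j}(f^{\rho_j})$ and $\sigma_j=-G_j'(t_j)$. Summing over the blocks and using (9), we obtain, under the same condition on $\tau$,

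$$0\le\sigma_j\le eB/\tau,\qquad G_j''\le4eB/\tau^2 .$$

**Step 4: telescoping.** Consider a run of consecutive steps $j\to j+1$. Let $\tau$ be either $1/\ln N$ or a positive lower bound on all values of $t$ in the run. Put $\delta_j=t_j-t_{j+1}$. The right side of (10) equals $G_{j+1}(t_j)+G_j(t_{j+1})-2$. By Taylor's formula, it is at most

$$\delta_j(\sigma_j-\sigma_{j+1})+4eB\delta_j^2/\tau^2 .$$

Combine this with (11), divide by $\delta_j$, and sum over the run. Since $\sum_j\delta_j\le\frac12$ and $\tau\le1$,

$$\sum_j\frac{(\rho_j-1)N^{1-\rho_j}}{\delta_j}\le\frac{12eB^2}{\epsilon^2\tau^2}. \tag{12}$$

**Step 5: counting.** Let $\rho_*=1+(\rho_0-1)/4$, and note that $\delta_j\le\rho_j-\rho_{j+1}$.

For the steps with $\rho_j\le\rho_*$, use $\tau=1/\ln N$. Each term of (12) is at least $N^{-(\rho_0-1)/4}$. So there are $O(N^{(\rho_0-1)/4}\log^2N)$ such steps.

For the steps with $\rho_{j+1}>\rho_*$, use the constant $\tau=1-1/\rho_*$. Divide $(\rho_*,\rho_0]$ into windows of length $1/\ln N$, numbered $l=0,1,\dots$ from the top, with the last possibly shorter. Let $J_l$ be the number of steps with both endpoints in window $l$. These steps satisfy $\sum\delta_j\le1/\ln N$ and $N^{1-\rho_j}\ge e^lN^{1-\rho_0}$. By Cauchy–Schwarz and (12),

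$$J_l^2\le\Bigl(\sum\delta_j\Bigr)\Bigl(\sum\delta_j^{-1}\Bigr)=O\left(\frac{e^{-l}N^{\rho_0-1}}{\log N}\right).$$

Hence $\sum_lJ_l=O(\sqrt{N^{\rho_0-1}/\log N})$. Only $O(\log N)$ steps cross $\rho_*$ or a window boundary. These steps and those below $\rho_*$ contribute terms of lower order. ∎

### A.6 Proof of Theorem 6

**An arithmetic network.** Consider networks with inputs $h_1=\theta\in[0,1]$ and $h_2=1$, whose gates compute $h$, $h+h'$ or $(h-h')_+$ from earlier nodes. All values are nonnegative. These gates implement doubling, $\min(h,h')=(h-(h-h')_+)_+$, and the Boolean operations AND and NOT.

Put $\theta_1=\theta$ and, for $i=1,\dots,n$, compute

$$\hat z_i=\min\{1,\,2^{n+1}(2\theta_i-1)_+\},\qquad\theta_{i+1}=(2\theta_i-\hat z_i)_+ .$$

This takes $O(n^2)$ gates. Suppose $\theta=(z+\varrho)2^{-n}$ with $\varrho\in[\frac14,\frac34]$, and let $z_1,\dots,z_n$ be the digits of $z$, most significant first. By induction,

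$$\theta_i=(0.z_i\cdots z_n)_2+\varrho\,2^{-(n-i+1)}\quad\text{and}\quad\hat z_i=z_i .$$

Indeed, $2\theta_i-1$ is negative if $z_i=0$ and at least $2^{-n-1}$ if $z_i=1$.

Feed $\hat z$ into $\Gamma$. Insert copy gates so that the inputs form layer $0$ and every gate reads only the preceding layer. Each gate then has the form

$$h_i=\Bigl(\sum_jP_{ij}h_j-\sum_jP'_{ij}h_j\Bigr)_+,$$

with nonnegative integer coefficients, $P_i:=\sum_jP_{ij}\in\{1,2\}$ and $\sum_jP'_{ij}\le1$.

**A covering program.** Fix a rational $\lambda$ strictly between $\kappa_2(\rho_+)/\kappa_1$ and $\kappa_2(\rho_-)/\kappa_1$. Then fix $\nu\in(0,1)$ so small that

$$\frac{\kappa_2(\rho_+)+\nu}\lambda+\nu<\kappa_1,\qquad\lambda(\kappa_1+\nu)<\kappa_2(\rho_-). \tag{13}$$

Introduce one variable $u_0$ of type 2, and two variables $u_i,\bar u_i$ of type 1 for each node $i$. All multiplicities are $1$. Let $M$ be the number of variables. Choose $\eta$ such that $1/\eta$ is an integer of size $O(M)$ and $2\eta M(1+a)^2\le\nu$. Impose the constraints

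$$\lambda u_0+u_1\ge1,\qquad u_2\ge1,\qquad\bar u_i+\eta u_i\ge1\quad\text{for each node } i,$$

$$u_i+\eta\sum_jP_{ij}\bar u_j+\eta^2\sum_jP'_{ij}u_j\ge\eta P_i\quad\text{for each gate } i.$$

Divide each constraint by its right side, and multiply all coefficients by a common denominator. This gives an integer matrix $K$ with entries $O(M^2)$. The system $Ku\ge\mathbf 1$ is the displayed system with all variables scaled by one common factor. We argue in the displayed variables, which is legitimate because we use only derivative bounds from (4) that hold everywhere.

Apply Lemma 3 with $u^0=\mathbf 1$ and a prime $Q$ of polynomial magnitude, large enough that also $Q^{-(1-1/\rho_-)}\le\nu$.

**The optimum evaluates the network.** In each constraint except the first, call the leading variable its *owner*. Owners have coefficient $1$, and the other coefficients are at most $2\eta$. If a variable is decreased by $\zeta$, all owned constraints other than its own can be repaired by raising their owners by $2\eta\zeta$. Raising variables never violates a constraint. By (4), the repair costs at most $\nu\zeta$, whereas decreasing a type 1 variable saves at least $\kappa_1\zeta>\nu\zeta$.

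So at the optimum, for every $\rho\in(1,2]$, each owner has the least nonnegative value that its constraint allows. The same exchange shows $u_1\le1$. Induction over the layers now gives $u_2=1$, $\bar u_i=1-\eta u_i$, and

$$u_i=\eta^2\Bigl(\sum_jP_{ij}u_j-\sum_jP'_{ij}u_j\Bigr)_+\le1$$

for each gate. Write $\theta(\rho)$ for the optimal $u_1$. Every node $i$ in layer $l$ then satisfies

$$u_i=\eta^{2l}\,h_i(\theta(\rho)). \tag{14}$$

**The input sweeps $[0,1]$.** Suppose $u_1>0$ at $\rho_+$. Decrease it by a small $\zeta$, raise $u_0$ by $\zeta/\lambda$, and repair the other constraints. By (4) and the first inequality in (13), the objective decreases. Hence $\theta(\rho_+)=0$.

Suppose $u_0>0$ at $\rho_-$. Decrease it by a small $\zeta$ and raise $u_1$ by $\lambda\zeta$. By the second inequality in (13), the objective decreases. Hence $u_0=0$ and $\theta(\rho_-)=1$.

The function $\theta$ is continuous and does not depend on $C\ge C_0$. Let $\rho^{(z)}$ be the largest point of $[\rho_-,\rho_+]$ at which it equals $(z+\frac12)2^{-n}$. By the intermediate value theorem, these points exist, are interior, and decrease strictly with $z$. Choose disjoint open intervals $I_z$ around them on which $|2^n\theta-z-\frac12|\le\frac14$.

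On $I_z$ the network outputs $\Gamma(z)$. Let $w_l$ be any conjunction in the set that Lemma 3 assigns to the variable of the $l$th output. The theorem follows from (14) and Lemma 3. ∎

### A.7 Proof of Corollary 7

Given a 3-CNF formula on $n$ variables, use the construction of Appendix A.6 with $\rho_-=\frac32$, $\rho_+=2$ and $C_0=C$. In place of the circuit, use the single output

$$h_{\rm out}=\sum_{i=1}^n\min(\hat z_i,1-\hat z_i)+\sum_{\text{clauses}}\Bigl(1-\sum_{\text{literals of the clause}}\text{value}\Bigr)_+ ,$$

where a literal has value $\hat z_i$ or $1-\hat z_i$. For every $\theta\in[0,1]$ we have $\hat z\in[0,1]^n$. The output vanishes exactly when $\hat z$ is Boolean and satisfies the formula.

Give the output variable multiplicity $R$. The choice of $Q$, the bounds (4) and the argument of Appendix A.6 are all unaffected.

If the formula is satisfiable, the output variable vanishes for some $\rho$, and there $n(\rho)\le1+2QM$. If it is unsatisfiable, (14) shows that the output variable is positive for every $\rho\in(1,2]$, so $n(\rho)\ge2QR$ throughout.

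The ratio of these bounds is at least $R/(M+1)$, while $p\le1+4Q(R+M)$. Take $R=(QM)^c$ for a sufficiently large integer $c$ depending only on $\delta$. The ratio then exceeds $p^{1-\delta}$, and the construction takes polynomial time. ∎
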